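# Limits on Invariant Outlier Detection via Finitely Many Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection outlyingness becomes cheap when only finitely many directions are used, but it then loses affine invariance. Mazumder and Serfling restore invariance by a standardization that draws on the joint distribution. We ask whether the projected distributions alone, combined in any way whatever, could do the same in dimension $d\ge2$. For $s$ fixed directions, a rotation equivariant functional of smooth light-tailed distributions, if continuous under vanishing contamination, depends only on finitely many moments, which we identify. When $s<\binom{d+2}{3}$, every affine invariant outlyingness function of this kind is, up to a factor, a function of the classical Mahalanobis distance. Even with directions chosen adaptively by a measurable rule, finitely many projections cannot yield an equivariant location functional or a strong invariant coordinate system on a contamination neighborhood of the normal model. For samples of size $n$, an affine invariant rule based on $s$ fixed projections loses the exact fit property under $O(k^72^k\log n)$ outliers, where $k=\lceil s/(d-1)\rceil$. Keeping that property under a fixed fraction of outliers thus takes at least $(1-o(1))(d-1)\log_2n$ directions, within a factor $O(\log\log n)$ of the number known to recover the entire sample.

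*AMS 2000 Subject Classification:* Primary 62H05. Secondary 62G35, 44A12.

*Key words and phrases:* Outlier detection; Projection pursuit; Affine invariance; Robustness; Invariant coordinate system; Switching components.

# 1 Introduction

Three demands are commonly made of a multivariate outlyingness function: (i) outliers should not deceive it, (ii) its rankings should not depend on the coordinate system, and (iii) it should be cheap to evaluate. Let $X$ have distribution $F$ on $\mathbb R^d$, and write $F_u$ for the distribution of $u'X$. The *projection outlyingness* (Zuo, 2003), or **SUP**, is

$$O_P(x,F)=\sup_{\|u\|=1}|g(x,u,F)|,\qquad g(x,u,F)=\frac{u'x-\mathrm{Med}(F_u)}{\mathrm{MAD}(F_u)}.$$

It meets the first two demands. To meet the third, one keeps only a set $\Delta=\{u_1,\dots,u_s\}$ of unit vectors on distinct diameters.

Mazumder and Serfling (2011) study the vector of the $s$ values $g(x,u_j,F)$ and show by example that it is not even orthogonally invariant. Their remedy is to pass first to a *strong invariant coordinate system* (SICS; Serfling, 2010), computed from a robustly selected subset of the observations. That step uses the joint distribution, and so goes outside projection pursuit.

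Can the step be avoided? Their example excludes only one vector. One might use the whole distributions $F_{u_j}$ and combine them nonlinearly. One might also let early projections choose later directions, and so find the SICS by projection pursuit itself. Invariance is certainly attainable, since $d(d+1)/2$ suitable projections determine the classical Mahalanobis distance. We ask what else is attainable, and whether any of it is robust.

Section 2 sets out the framework. Section 3 gives a complete answer for fixed directions, on distributions with positive Schwartz densities and under a mild continuity assumption: only a specified finite list of moments survives (Theorem 4). With the choice $s=4d$ suggested by Mazumder and Serfling, this leaves only functions of the Mahalanobis distance when $d\ge4$, and no useful outlyingness function when $d\ge8$. However the directions are chosen, an influence function at the normal distribution, if it exists, must be a polynomial (Theorem 6).

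Section 4 admits contamination with Cauchy tails. Equivariant functionals of fixed projections are then constant, with no regularity assumed (Theorem 8). Measurable adaptive rules do scarcely better, even with no bound on the number of steps. Outside a meagre set of distributions, they give an equivariant functional only countably many values (Theorem 11). This excludes location functionals and SICS functionals.

Section 5 treats fixed directions and samples of size $n$. We construct two samples, nearly all of one at a point $a$ and nearly all of the other at a point $b$, that no affine equivariant function of the projections can tell apart (Theorem 15). Section 6 draws conclusions and lists limitations.

The closest earlier results that we know are of two kinds. Obenchain (1971), Dudley (2006), and Virta (2018) characterize the mean and covariance by equivariance under all linear maps, singular ones included. That hypothesis ties the value in direction $u$ to the single projection $F_u$. We use only nonsingular maps, often only rotations, and allow any function of several projections.

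Second, it is classical that finitely many projections do not determine a distribution (Rényi, 1952; Smith, Solmon, and Wagner, 1977; Bélisle, Massé, and Ransford, 1997). For recovering every sample of size $n$, more than $(d-1)\log_2n$ directions are necessary (Dym *et al.*, 2025), and $O(d\log n\log\log n)$ suffice (Matoušek, Přívětivý, and Škovroň, 2008, for $d=2$; Lester and Sørensen, 2026, in general). Failure of recovery does not itself obstruct robustness, as the coordinatewise median shows. We prove that the bound of Dym *et al.* persists, to first order, when recovery is replaced by the much weaker demand of invariance and exact fit.

# 2 Equivariant Functionals of Finitely Many Projections

Throughout, $d\ge2$ and $G$ is a group of nonsingular affine maps containing the rotation group $SO(d)$. For $g\in G$, let $gF$ be the distribution of $g(X)$. A functional $T$ is defined on a class $\mathcal D$ closed under $G$, and takes values in a set $\mathcal Z$ on which $G$ acts. It is *equivariant* if $T(gF)=gT(F)$.

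Besides location and scatter functionals, this covers two cases of interest.

- A SICS functional is a nonsingular matrix $D(F)$ with $D(F_{AX+b})\propto D(F_X)A^{-1}$. Take $T(F)$ to be $D(F)$ up to a nonzero factor.
- An outlyingness function $O(\cdot,F)$ is nonnegative and not identically zero. We call it *invariant* if $O(gx,gF)=c\,O(x,F)$ for some $c=c(g,F)>0$, which includes the weak invariance of Mazumder and Serfling. Take $T(F)$ to be $O(\cdot,F)$ up to a positive factor.

**Definition 1.** *$T$ is **Δ-based** if $T(F)=T(\tilde F)$ whenever $F_u=\tilde F_u$ for all $u\in\Delta$. A finite signed measure is a **ghost** if, for some linear map $A\in G$, its projection on $A'u$ is zero for every $u\in\Delta$.*

Any function of the scaled deviations $g(x,u_j,F)$ is Δ-based. So is the random Tukey depth of Cuesta-Albertos and Nieto-Reyes (2008), given its directions. The term "ghost" comes from tomography, where $A=I$.

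A projection on $v$ is zero exactly when the Fourier transform vanishes on the line through $v$. Ghosts have total mass zero, and their multiples and translates are ghosts. We also use the following fact, valid for almost every rotation:

$$\text{for each countable set }Q\text{ of unit vectors, some }R\in SO(d)\text{ has }Q\cap R'Q=\emptyset.\tag{1}$$

**Lemma 2.** *(i) If $T$ is equivariant and Δ-based, and $F,\tilde F\in\mathcal D$ differ by a ghost, then $T(F)=T(\tilde F)$.*

*(ii) Let $f,\tilde f$ be densities with $\tilde f-f=h_1+\dots+h_r$, where the $h_i$ are ghosts and $|h_i|\le K\min(f,\tilde f)$. Then $f$ is joined to $\tilde f$ by a finite chain of densities of the form $f+\sum_it_ih_i$, each at least $\frac12\min(f,\tilde f)$, in which consecutive members differ by a ghost.*

PROOF OF LEMMA 2. (i) With $A$ as in Definition 1, $AF$ and $A\tilde F$ have the same projections on $\Delta$. Hence $AT(F)=AT(\tilde F)$, and we apply $A^{-1}$.

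(ii) Take an integer $N\ge2rK$. Add $h_1/N,\dots,h_r/N$ in turn, and do this $N$ times. Every intermediate function is within $rK\min(f,\tilde f)/N$ of a convex combination of $f$ and $\tilde f$. □

# 3 Fixed Directions: Reduction to Moments

## 3.1 The moments that survive

In this section $G$ is $SO(d)$ or $GL(d)$, and $\mathcal S$ is the class of distributions with an everywhere positive Schwartz density. Let $\mathcal R(\Delta)$ be the span of the polynomials $(u'x)^\ell$, $u\in\Delta$, $\ell\ge0$. Its largest $G$-invariant subspace is

$$\mathcal V=\bigcap_{A\in G}\mathcal R(A'\Delta).$$

Let $\kappa(\Delta)$ be the largest $\ell$ such that no nonzero form (homogeneous polynomial) of degree $\ell$ vanishes on $\Delta$. The proof below starts from the standard duality for ridge polynomials (see Lin and Pinkus, 1993).

**Lemma 3.** *(i) Members of $\mathcal V$ have degree at most $2s-2$. For $G=GL(d)$, $\mathcal V$ consists of all polynomials of degree at most $\kappa(\Delta)$.*

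*(ii) A real Schwartz function $h$ with $\int ph=0$ for all $p\in\mathcal V$ is a finite sum of Schwartz ghosts.*

PROOF OF LEMMA 3. Give the space $\mathcal H_\ell$ of forms of degree $\ell$ the inner product $\langle q,p\rangle=q(\partial)p$. Then $\langle q,(v'x)^\ell\rangle=\ell!\,q(v)$. The space $\mathcal V$ is the direct sum of the spaces $\mathcal V_\ell=\mathcal V\cap\mathcal H_\ell$. Hence the orthogonal complement $\mathcal J_\ell$ of $\mathcal V_\ell$ is spanned by the forms of degree $\ell$ that vanish on some $A'\Delta$.

(i) By (1), choose $R$ so that $\Delta$ and $R'\Delta$ share no diameter. Forms of degree $\ell\ge2s-1$ can take arbitrary values on $2s$ pairwise nonparallel vectors, as products of linear forms show. So each such form is the sum of one vanishing on $\Delta$ and one vanishing on $R'\Delta$. Thus

$$\mathcal J_\ell=\mathcal H_\ell\quad\text{for }\ell\ge N:=2s-1.\tag{2}$$

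Under $GL(d)$ the space $\mathcal H_\ell$ is irreducible, so $\mathcal V_\ell$ is $0$ or $\mathcal H_\ell$. The latter holds exactly when $\mathcal J_\ell=0$, that is, when $\ell\le\kappa(\Delta)$.

(ii) The Taylor term of degree $\ell$ of $\hat h(\xi)=\int e^{i\xi'x}h(x)\,dx$ is $i^\ell q_\ell$, where $q_\ell(\xi)=\int(\xi'x)^\ell h(x)\,dx/\ell!$. Since $\langle q_\ell,p\rangle=\int ph$ for $p\in\mathcal H_\ell$, we have $q_\ell\in\mathcal J_\ell$. Let $\chi$ be smooth, compactly supported, and equal to 1 near the origin. Put

$$\rho=\hat h-\chi\sum_{\ell<N}i^\ell q_\ell .$$

This Schwartz function vanishes to order $N$ at the origin. Hence $\rho=\sum_{|\alpha|=N}\xi^\alpha\rho_\alpha$ with Schwartz functions $\rho_\alpha$: use Taylor's formula for $\chi\rho$, and the multinomial expansion of $\|\xi\|^{2N}$ for $(1-\chi)\rho$.

By (2), $\hat h$ is therefore a finite sum of Schwartz functions, each vanishing on the lines of some $A'\Delta$. Invert the transform and take real parts. □

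We adopt the following assumption.

- **(A)** $\mathcal Z$ is a Hausdorff space, and $T((1-\varepsilon)F+\varepsilon H)\to T(F)$ as $\varepsilon\downarrow0$, for each fixed $F,H\in\mathcal S$.

For outlyingness functions, taken finite in Sections 3 and 4, pointwise convergence in $x$ suffices, because nonzero limits of proportional functions are proportional. No uniformity in $H$ is required, so moments satisfy (A), as do medians and MADs.

**Theorem 4.** *Let $T$ be equivariant and Δ-based on $\mathcal S$, and assume (A). Then $T(F)$ depends on $F$ only through the expectations $E_Fp(X)$, $p\in\mathcal V$. Conversely, the list of these expectations is an equivariant Δ-based functional satisfying (A).*

PROOF OF THEOREM 4. Let distinct densities $f,\tilde f$ in $\mathcal S$ give the same expectations. By Lemma 3, $\tilde f-f=\sum_ih_i$ with finitely many Schwartz ghosts $h_i$.

Convolve the rapidly decreasing function $\sup_{\|y-x\|\le1}\sum_i|h_i(y)|$ with the standard normal density, and normalize. This gives a density $w$ in $\mathcal S$ with $|h_i|\le Cw$ for all $i$. For each $\varepsilon\in(0,1)$, Lemma 2(ii) joins $(1-\varepsilon)f+\varepsilon w$ to $(1-\varepsilon)\tilde f+\varepsilon w$ by a chain within $\mathcal S$. By Lemma 2(i), $T$ takes the same value at both. Now let $\varepsilon\downarrow0$.

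The converse holds because $\mathcal V$ is invariant and lies in $\mathcal R(\Delta)$. □

**Corollary 5.** *Let $O$ be an affine invariant, Δ-based outlyingness function on $\mathcal S$ satisfying (A). Let $\mu$ and $\Sigma$ be the mean and covariance of $F$.*

*(i) If $s<\binom{d+2}{3}$, then $O(x,F)=c(F)\,\theta\big((x-\mu)'\Sigma^{-1}(x-\mu)\big)$, with $c(F)>0$ and a single function $\theta$.*

*(ii) If $s<\binom{d+1}{2}$, then $O(\cdot,F)$ is constant on $\mathbb R^d\setminus\{\mu\}$.*

PROOF OF COROLLARY 5. Put $O_0=O(\cdot,N(0,I))$. If $B$ is an involution and $O_0\circ B=cO_0$ with $c>0$, then $c^2=1$, so $c=1$.

(i) Here $s<\dim\mathcal H_3$, so $\kappa(\Delta)\le2$. By Theorem 4 and invariance,

$$O(x,F)\propto O(x,N(\mu,\Sigma))\propto O_0(\Sigma^{-1/2}(x-\mu)).$$

Any two vectors of equal length are swapped by a reflection, which fixes $N(0,I)$. So $O_0$ is radial.

(ii) Here $\kappa(\Delta)\le1$, so $O_0\circ B\propto O_0$ for every nonsingular $B$. Any two linearly independent vectors are swapped by a linear involution. Hence $O_0$ is constant off the origin. □

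For $s=4d$, part (i) applies when $d\ge4$ and part (ii) when $d\ge8$.

## 3.2 Influence functions

The next result needs the directions only at $F_0=N(0,I)$. It therefore covers every deterministic adaptive algorithm that stops at $F_0$, with $\Delta$ the set of directions visited there. For Euclidean-valued $T$, call a locally integrable $\psi$ an *influence function* at $F_0$ if

$$\frac{d}{dt}T(F_0+th)\Big|_{t=0}=\int\psi h$$

for all smooth compactly supported $h$ with integral zero.

**Theorem 6.** *Let $T$ be rotation equivariant on $\mathcal S$. Suppose $T(F)=T(F_0)$ whenever $F$ has the same projections on $\Delta$ as $F_0$. Then any influence function at $F_0$ equals almost everywhere a polynomial of degree at most $2s-2$. In particular, it is bounded only if it is constant.*

PROOF OF THEOREM 6. Let $q$ be a form of degree $2s-1$ vanishing on $R'\Delta$ for a rotation $R$. Put $h=q(\partial)\phi$, with $\phi$ smooth and compactly supported. For small $|t|$, $R(F_0+th)$ lies in $\mathcal S$ and has the same projections on $\Delta$ as $RF_0=F_0$. By equivariance, $T(F_0+th)=T(F_0)$. Thus $q(\partial)\psi=0$ in the sense of distributions. By (2), all derivatives of $\psi$ of order $2s-1$ vanish. □

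# 4 Heavy Tails and Adaptively Chosen Directions

Theorem 4 does not extend to adaptive directions. One can first read off $\mu$ and $\Sigma$, and then evaluate $|g(x,u,F)|$ at $u\propto\Sigma^{-1}(x-\mu)$. The result is affine invariant and is not a function of finitely many moments. But the construction still relies on moments, which a robust functional should be able to do without. We now remove them.

## 4.1 A class of heavy-tailed distributions

Let $\mathcal E$ be the set of $C^\infty$ functions $\varphi:[0,\infty)\times S^{d-1}\to\mathbb C$ that decrease rapidly in $r$ together with all derivatives, and satisfy

$$\varphi(0,u)=1,\qquad\varphi(r,-u)=\overline{\varphi(r,u)}.$$

With the usual seminorms, $\mathcal E$ is a closed affine subspace of a separable Fréchet space, and so is Polish. Let $f_\varphi$ be the real function with Fourier transform $ru\mapsto\varphi(r,u)$. The choice $\varphi=e^{-r}$ gives the Cauchy density $f_C(x)\propto(1+\|x\|^2)^{-(d+1)/2}$. Put

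$$\mathcal C=\{\varphi\in\mathcal E:\ \inf_xf_\varphi(x)/f_C(x)>0\}.$$

**Lemma 7.** *Every $f_\varphi$ is $O(f_C)$ and has integral 1, so $\mathcal C$ is a class of distributions. It is open in $\mathcal E$, and nonsingular affine maps act on it by homeomorphisms. For $F\in\mathcal S$ and $0<\varepsilon<1$, the set $\{(1-\varepsilon)F+\varepsilon H:H\in\mathcal C\}$ is a nonempty open subset of $\mathcal C$.*

PROOF OF LEMMA 7. Let $\zeta$ be the difference of two members of $\mathcal E$. It vanishes at $r=0$. In Cartesian coordinates, therefore,

$$|\partial^\alpha\zeta(\xi)|\le p(\zeta)\|\xi\|^{1-|\alpha|},\qquad0<\|\xi\|\le2,\quad|\alpha|\le d+2,$$

for a continuous seminorm $p$. Split $\zeta$ smoothly into a Schwartz piece and pieces supported where $\|\xi\|\asymp2^{-j}$, $j\ge0$. Integration by parts bounds the inverse transform of the $j$th piece by

$$Cp(\zeta)\,2^{-j(d+1)}\min\{1,(2^{-j}\|x\|)^{-d-2}\}.$$

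Summing, and enlarging $p$ to cover the Schwartz piece, gives $|f_\zeta|\le p(\zeta)f_C$. This proves integrability and openness. The integral of $f_\varphi$ is $\varphi(0,u)=1$.

The map $x\mapsto Ax+b$ sends $\varphi$ to $e^{iru'b}\varphi(r\|A'u\|,A'u/\|A'u\|)$. This is a homeomorphism of $\mathcal E$, and it changes $f_C$ only by bounded factors. Finally, $\mathcal S\subset\mathcal E$, and $H\mapsto(1-\varepsilon)F+\varepsilon H$ is a homeomorphism of $\mathcal E$ that maps $\mathcal C$ into itself. □

**Theorem 8.** *Every rotation equivariant Δ-based functional on $\mathcal C$ is constant.*

PROOF OF THEOREM 8. Choose $R$ by (1) so that $\Delta$ and $R'\Delta$ share no diameter. Let $\chi$ be a smooth even real function on the sphere, equal to 0 on $\Delta$ and to 1 on $R'\Delta$. For $\varphi,\tilde\varphi\in\mathcal C$, write $\zeta=\tilde\varphi-\varphi$ as $\chi\zeta+(1-\chi)\zeta$. Both terms are transforms of ghosts, and these ghosts are $O(f_C)$ by Lemma 7. The chain of Lemma 2(ii) then lies in $\mathcal C$, and Lemma 2(i) applies. □

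For example, such a functional has the same value at $0.99F+0.01F_C$ for every $F\in\mathcal S$, where $F_C$ is the Cauchy distribution.

## 4.2 Finite pursuit

From now on in this section, $\mathcal Z$ is a standard Borel space and each $g\in G$ acts on it by a Borel map.

**Definition 9.** *$T$ is **found by finite pursuit** on $\mathcal D$ if there are Borel maps $\phi_j,\omega_j$, $j\ge1$, with the following property. For $F\in\mathcal D$, define unit vectors recursively by $u_j=\phi_j(F_{u_1},\dots,F_{u_{j-1}})$. Then $T(F)=\omega_j(F_{u_1},\dots,F_{u_j})$ for some $j=j(F)$.*

The number $j(F)$ need not be bounded, and the rule need not recognize when it has reached the answer.

We encode $F_u$ by $y=\varphi(\cdot,u)$. This lies in the Polish space $\mathcal Y$ of smooth rapidly decreasing complex functions on $[0,\infty)$ with $y(0)=1$. The codes of distributions form a closed subset, on which decoding is continuous by Lévy's theorem. So $\phi_j$ and $\omega_j$ extend to Borel maps on powers of $\mathcal Y$.

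We may assume that no diameter is repeated, whatever the input. Indeed, the answer to a repeated query is already known, and the query can be replaced by the first unused diameter in a fixed sequence. The *transcript* of a pursuit of $j$ steps is the Borel map $\tau:\mathcal E\to\mathcal Y^j$ that lists the answers.

A set is *meagre* if it is a countable union of nowhere dense sets. Nonempty open subsets of Polish spaces are not meagre. We use the Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41): a Borel subset of a product of two Polish spaces is meagre if and only if its sections are meagre outside a meagre set of indices.

**Lemma 10.** *For a pursuit of $j$ steps that never repeats a diameter, $\tau^{-1}(M)$ is meagre in $\mathcal E$ whenever $M\subset\mathcal Y^j$ is a meagre Borel set.*

PROOF OF LEMMA 10. We prove this by induction on $j$, with $\mathcal E$ replaced by any nonempty subspace $\mathcal Q$ obtained by prescribing $\varphi(\cdot,v)$ on finitely many diameters that the pursuit avoids. The case $j=0$ is trivial.

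Let $u$ be the first direction, and put $\mathcal Q_y=\{\varphi\in\mathcal Q:\varphi(\cdot,u)=y\}$. Choose a smooth real $\chi$ on the sphere with $\chi(u)=1$, vanishing at $-u$ and on the prescribed diameters. Set

$$(\Lambda\eta)(r,w)=\chi(w)\eta(r)+\chi(-w)\overline{\eta(r)}.$$

For fixed $y_0\in\mathcal Y$, the map $(y,\varphi)\mapsto\varphi+\Lambda(y-y_0)$ is a homeomorphism of $\mathcal Y\times\mathcal Q_{y_0}$ onto $\mathcal Q$. It carries $\{y\}\times\mathcal Q_{y_0}$ onto $\mathcal Q_y$.

For $y$ outside a meagre set, the section $M_y\subset\mathcal Y^{j-1}$ is meagre. For such $y$, the induction hypothesis applied to the remaining steps shows that $\tau^{-1}(M)\cap\mathcal Q_y$ is meagre in $\mathcal Q_y$. A second use of the Kuratowski–Ulam theorem finishes the proof. □

**Theorem 11.** *Let $T$ be equivariant and found by finite pursuit on a class $\mathcal D\subset\mathcal C$. Then, outside a meagre subset of $\mathcal C$, $T$ takes only countably many values, and each of these has a countable orbit under $G$.*

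The idea is to run the pursuit on $F$ and on a rotated copy of $F$. Typically the two runs never visit a common diameter, and then they share no information.

PROOF OF THEOREM 11. Call $z$ a *heavy value* of a Borel map on a Polish space if its preimage is not meagre. Such a preimage contains all but a meagre part of some nonempty basic open set. Disjoint preimages cannot do so for the same open set, so there are only countably many heavy values. For two Borel maps $\alpha,\beta$ into a standard Borel space, taking sections shows that

$$\{(y,\tilde y):\ \alpha(y)=\beta(\tilde y),\text{ and this value is not heavy for at least one of }\alpha,\beta\}\tag{3}$$

is a meagre Borel set.

Let $Q$ consist of the heavy values of all the $\phi_j$ and their negatives. Let $\mathcal Z_0$ consist of the heavy values of all the $\omega_j$. Both sets are countable. By (1), fix a rotation $R$ with $Q\cap R'Q=\emptyset$.

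Fix $j,l\ge1$. Let $M_{jl}$ be the set of $(y,\tilde y)\in\mathcal Y^j\times\mathcal Y^l$ for which at least one of the following holds:

(a) $\phi_a(y)=\pm R'\phi_b(\tilde y)$ for some $a\le j$, $b\le l$;

(b) $\omega_j(y)=R^{-1}\omega_l(\tilde y)\notin\mathcal Z_0$.

Here each map reads only the coordinates it needs, which does not alter its heavy values. In (a), the common value lies outside $Q$ or outside $R'Q$. So $M_{jl}$ is a meagre Borel set, by (3).

Consider the pursuit of $j+l$ steps that first follows $\phi_1,\dots,\phi_j$. It then follows $R'\phi_1,\dots,R'\phi_l$, feeding these only their own answers and replacing any repeated diameter by an unused one. Let $\tau_{jl}$ be its transcript. By Lemma 10, $M=\bigcup_{j,l}\tau_{jl}^{-1}(M_{jl})$ is meagre.

Take $F\in\mathcal D\setminus M$, $j=j(F)$, $l=j(RF)$, and $(y,\tilde y)=\tau_{jl}(F)$. Since (a) fails, no direction was replaced. The projection of $F$ on $R'u$ is that of $RF$ on $u$. So $y$ and $\tilde y$ are the transcripts of the original pursuit at $F$ and at $RF$. Hence

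$$\omega_j(y)=T(F)=R^{-1}T(RF)=R^{-1}\omega_l(\tilde y).$$

Since (b) fails, $T(F)\in\mathcal Z_0$.

Finally, discard the meagre ones among the countably many sets $T^{-1}(z)$, $z\in\mathcal Z_0$. If $T^{-1}(z)$ is not meagre, neither is $T^{-1}(gz)=gT^{-1}(z)$, by Lemma 7. That set therefore meets $\mathcal D\setminus M$, and $gz\in\mathcal Z_0$. Thus the orbit of $z$ is countable. □

**Corollary 12.** *Let $\mathcal D\cap\mathcal C$ be nonmeagre in $\mathcal C$, as holds when $\mathcal D$ contains an $\varepsilon$-contamination neighborhood of a normal distribution for some $\varepsilon>0$.*

*(i) No SICS functional, no affine equivariant positive definite scatter functional, and no location functional equivariant under rigid motions is found by finite pursuit on $\mathcal D$.*

*(ii) Let $O$ be continuous in $x$ and invariant under rigid motions. If the function $O(\cdot,F)$ is found by finite pursuit, then it is constant in $x$ for all $F\in\mathcal D\cap\mathcal C$ outside a meagre set.*

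PROOF OF COROLLARY 12. The assertion about neighborhoods follows from Lemma 7. In (i), every possible value has an uncountable orbit. For a SICS, this is because $DR'\propto D$ only when $R=\pm I$.

For (ii), continuous functions up to a positive factor form a standard Borel space: normalize at the first point of a fixed dense sequence where the function is positive. The proper rigid motions $g$ with $O(g\,\cdot,F)\propto O(\cdot,F)$ form a closed subgroup. Outside a meagre set of $F$, it has countable index by Theorem 11. It is then open by Baire's theorem, and so is the whole connected group. Any two points are swapped by a half-turn, which is an involution and so has factor 1. □

**Remark 13.** Algorithms that approximate SUP tailor their directions to the point $x$ (Dyckerhoff, Mozharovskyi, and Nagy, 2021). Theorem 11 covers this also. Let $O$ be continuous in $x$ and invariant on $\mathcal C$ under rigid motions, with factor $c=1$. Suppose only that the number $O(0,F)$ is found by finite pursuit. Then, for $F$ outside a meagre set, every ball contains a ball on which $O(\cdot,F)$ is constant. This is false for SUP, which increases strictly along a maximizing direction.

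PROOF OF REMARK 13. Apply Theorem 11 to $T(F)=O(0,F)$, obtaining $\mathcal Z_0$ and a meagre Borel set $M$. We have $O(x,F)=T(F_{X-x})$. The set $\{(x,F):F_{X-x}\in M\}$ is Borel, with meagre sections for every $x$. So for $F$ outside a meagre set, $O(x,F)\in\mathcal Z_0$ for all $x$ outside a meagre set. Apply Baire's theorem, in any ball, to the countably many closed level sets. □

# 5 Breakdown in Finite Samples

Now let $G$ be the affine group, and let $\mathcal D$ consist of all samples of size $n\ge2$. We regard a sample as a nonnegative integer-valued measure of mass $n$. A Δ-based statistic is any function of the $s$ sorted lists of projected observations. Put

$$k=\lceil s/(d-1)\rceil,\qquad m_0=33\,k^7\,2^k\log_2n .$$

We join two very different samples by a chain of ghosts, much as contingency tables are joined by moves in Diaconis and Sturmfels (1998). The basic ghost is the parallelepiped of discrete tomography (Bianchi and Longinetti, 1990; Dym *et al.*, 2025). The difficulty is to transport nearly $n$ observations while using few *distinct* ghosts, since each one needs its own supply of spare points.

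Products of measures will mean convolutions, and $\|\cdot\|$ will denote total variation. Fix $e\ne0$ in $\mathbb R^d$ and put $z=\delta_e$. Let

$$P(z)=\prod_{l=1}^k(1-z^l),\qquad K=\deg P=k(k+1)/2 .$$

Call an integer-valued finitely supported ghost $\mu$ with $\|\mu\|\le2^k$ a *move*.

**Lemma 14.** *Let $S(z)$ be a real polynomial of degree less than $2^J$, with at most $k+1$ nonzero terms, that is divisible by $P(z)$. Then $S(z)$ is a real linear combination of at most $8k^6J$ moves.*

PROOF OF LEMMA 14. *Step 1: a family of moves.* Divide $\Delta$ into $k$ groups of at most $d-1$ directions, and take $v_i\ne0$ orthogonal to the $i$th group. Choose $w$ with $w'e=1$ and all $w'v_i\ne0$, and rescale so that $w'v_i=1$. For an integer $t\ge1$, the matrix $A_t=I+(t-1)ew'$ has determinant $t$, and $A_tv_i=v_i+(t-1)e$. Define

$$\gamma_t=\prod_{i=1}^k\big(1-z^t\delta_{v_i-e}\big)=\sum_{l=0}^k\sigma_lz^{tl}.$$

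The measures $\sigma_l$ do not depend on $t$, and $\sigma_0=1$. If $u$ is in the $i$th group, the $i$th factor has zero projection on $(A_t^{-1})'u$. So $\gamma_t$ and all its translates are moves.

*Step 2: eliminating the $v_i$.* Write $\prod_{i=1}^k(\lambda-z^i)=\sum_{j=0}^kq_j(z)\lambda^j$, where $\deg q_j\le K$. For each integer $h\ge1$,

$$\sum_{j=0}^kq_j(z^h)\,\gamma_{(j+1)h}=\sum_{l=0}^k\sigma_lz^{hl}\prod_{i=1}^k(z^{hl}-z^{hi})=P(z^h),$$

because only $l=0$ contributes. Thus every translate of $P(z^h)$ is a combination of at most $(k+1)(K+1)$ moves.

*Step 3: repeated squaring.* Let $\rho_D(z)$ be the remainder of $z^D$ modulo $P(z)$. For $0\le D<2^J$ and $0\le i\le J$, write $D=2^iD_i+c_i$ with $0\le c_i<2^i$. Put

$$W_i=z^{c_i}\rho_{D_i}(z^{2^i}),$$

so that $W_J=z^D$ and $W_0=\rho_D(z)$. With $\beta=D_i-2D_{i+1}\in\{0,1\}$ and $\lambda=z^{2^i}$,

$$W_{i+1}-W_i=z^{c_i}\big[\lambda^\beta\rho_{D_{i+1}}(\lambda^2)-\rho_{D_i}(\lambda)\big].$$

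Since $P(\lambda)$ divides $P(\lambda^2)$, it divides the bracket. The bracket has degree at most $2K-1$, so the quotient has at most $K$ terms. Hence $z^D-\rho_D(z)$ is a combination of at most $JK$ translates of measures $P(z^h)$.

As $S$ has remainder zero, it is a combination of at most $k+1$ differences $z^D-\rho_D(z)$. The total number of moves is at most $(k+1)^2K(K+1)J\le8k^6J$. □

**Theorem 15.** *Suppose $m_0<n$, and let $a\ne b$ be any two points. There are samples $\mathbb X_n$ and $\mathbb Y_n$, with at least $n-m_0$ observations at $a$ and at $b$ respectively, such that $T(\mathbb X_n)=T(\mathbb Y_n)$ for every affine equivariant Δ-based statistic $T$.*

PROOF OF THEOREM 15. Translates of ghosts are ghosts, so we may take $a=0$. Put $L=k!$, $e=b/L$, and $M=2^kn$, and define

$$E(\lambda)=\sum_{l=1}^{k-1}\binom{1/M}{l}(\lambda^M-1)^l,\qquad S(z)=z^L-1-E(z^L).$$

Near $\lambda=1$ we have $\lambda=\{1+(\lambda^M-1)\}^{1/M}$. The binomial series shows that $\lambda-1-E(\lambda)$ is divisible by $(\lambda-1)^k$. Hence $S$ is divisible by $(z^L-1)^k$, and so by $P$.

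The measure $E(z^L)$ is supported on the $k$ points $jMb$, $0\le j<k$. Since $|\binom{1/M}{l}|\le1/M$,

$$\|E(z^L)\|\le2^k/M=1/n.\tag{4}$$

The polynomial $S$ has at most $k+1$ terms. The hypothesis gives $2^k\le n$, so $\deg S\le k\,k!\,2^kn\le n^{k+2}$. We may therefore take $J\le4k\log_2n$ in Lemma 14, which gives moves $\mu_i$ and real numbers $c_i$ with

$$\delta_b-\delta_0-E(z^L)=\sum_{i=1}^rc_i\mu_i,\qquad r\le32k^7\log_2n.\tag{5}$$

Form the supply of spare points

$$U=\sum_{i=1}^r|\mu_i|+\sum_{j=0}^{k-1}\delta_{jMb}.$$

Then $\|U\|\le2^kr+k\le m_0$. Put $N=n-\|U\|$. Let $0\le t\le N$, and let $n_1,\dots,n_r$ be integers with $|n_i-tc_i|\le1$. By (5),

$$N\delta_0+U+\sum_in_i\mu_i=(N-t)\delta_0+t\delta_b+\Big[U-tE(z^L)+\sum_i(n_i-tc_i)\mu_i\Big].\tag{6}$$

The bracket is nonnegative, by (4) and the definition of $U$. The left side is integer-valued and has mass $n$. So (6) is a sample.

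Now take $n_i=\lfloor tc_i\rfloor$ and let $t$ increase from $0$ to $N$. There are finitely many jumps. Carry out simultaneous jumps one at a time, which preserves $|n_i-tc_i|\le1$. We obtain a finite chain of samples in which consecutive members differ by a move. By (6), the first has at least $N$ observations at $0$, and the last has at least $N$ at $b$. Apply Lemma 2(i). □

Say that an outlyingness function has the *exact fit property under $m$ outliers* if, whenever at least $n-m$ observations equal $a$, every $x\ne a$ is strictly more outlying than $a$. This is a minimal form of robustness. SUP has it for $m<n/2$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Corollary 16.** *(i) If an affine invariant Δ-based outlyingness function has the exact fit property under $\varepsilon n$ outliers, $0<\varepsilon<1/2$, then*

$$s\ge(d-1)\big\{\log_2n-8\log_2\log_2n-\log_2(66/\varepsilon)\big\}.$$

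*(ii) Suppose $m_0<n$. Let $T$ be an affine equivariant Δ-based location estimator that is continuous at each sample having at least $n-m_0$ equal observations. Then its replacement breakdown point is at most $m_0/n$ at every sample, including those in general position.*

PROOF OF COROLLARY 16. (i) If $m_0\le\varepsilon n$, the samples of Theorem 15 have proportional outlyingness functions. One ranks $a$ strictly below $b$ and the other does the reverse, which is impossible. So $m_0>\varepsilon n$. Either $k>\log_2n$, or $2^k>\varepsilon n/\{33(\log_2n)^8\}$. In both cases the bound follows from $s>(k-1)(d-1)$.

(ii) By Theorem 15 and translation, some sample $\mathbb W$ has at least $n-\lfloor m_0\rfloor$ observations at $0$ and has $T(\mathbb W)\ne0$. Given any sample, keep $n-\lfloor m_0\rfloor$ of its observations. Replace the rest by $\lambda$ times the remaining $\lfloor m_0\rfloor$ observations of $\mathbb W$. The new sample, divided by $\lambda$, tends to $\mathbb W$ as $\lambda\to\infty$. Its estimate is thus $\lambda\{T(\mathbb W)+o(1)\}$, which is unbounded. □

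The continuity in (ii) is compatible with robustness. The halfspace median has it when $m_0<n/(d+1)$, because that median then lies in the convex hull of any $n-\lfloor m_0\rfloor$ observations.

Lester and Sørensen (2026, Theorem 1.1) show that almost every choice of $O(d\log n\log\log n)$ directions determines every sample of size $n$, uniformly in $d$ and $n$. For such $\Delta$, SUP itself is Δ-based. So for fixed $\varepsilon$, the bound in (i) is sharp up to a factor $O(\log\log n)$.

# 6 Conclusions and Recommendations

1. With fixed directions, on $\mathcal S$ and under (A), exact invariance leaves only moments. With fewer than $\binom{d+2}{3}$ directions, affine invariance leaves only the classical Mahalanobis contours.

2. Measurable adaptive choice of finitely many directions cannot produce a SICS on a contamination neighborhood of the normal model.

3. With $s=4d$ fixed directions we have $k\le8$. So $O(\log n)$ outliers destroy exact fit for every affine invariant rule based on the projected samples alone, in every dimension.

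4. To keep both exact invariance and robustness with few directions, one should use information beyond the separate projections. The standardization of Mazumder and Serfling does so, and their procedures are not subject to our results.

We do not treat approximate invariance. Theorem 11 concerns distributions that are typical in the sense of category and makes no assertion about finite samples. The samples in Theorem 15 contain ties, and our conclusion for data in general position needs the continuity in Corollary 16(ii). The constant in $m_0$ is large, so that result is mainly asymptotic, and we do not know whether its factor $\log n$ is necessary.
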